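# Surprises and Ockham's Razor: A Short Proof of Steel's Theorem on Strongly VC Ordered Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodman's new riddle of induction asks why one hypothesis should be projected when its rivals fit the observations just as well. Daniel Steel has answered this question for the inductive problems he calls strongly VC ordered. In such problems, conjecturing from the unrefuted set of lowest VC dimension minimizes the worst-case number of mind changes, and any other conjecture makes the worst case worse. This essay gives a short, self-contained proof of that theorem. Strong VC order marks one of the two possible next observations as expected and the other as a surprise, and Ockham's razor conjectures that there will be no more surprises. Counting surprises establishes the razor's reliability and its cost. Presenting a surprise whenever a rival method agrees with the razor establishes both lower bounds.

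## 1. Introduction

A long run of red balls fits the hypothesis that every ball is red. As Goodman (1946, 1954) observed, it also fits hypotheses on which the color is about to change. Two reasons for preferring the first hypothesis have been drawn from learning theory. Harman and Kulkarni (2007) appeal to Vapnik-Chervonenkis (VC) dimension, a relative of Popper's (1959) degrees of testability. Schulte (1999a, 1999b) appeals to the aim of reaching the truth with few retractions, an aim on which Kelly (2004, 2007a, 2007b) has built a general defense of Ockham's razor. Steel (2009) proved that the two recommendations coincide in every strongly VC ordered problem on binary sequences.

Steel's proof, the only one I know of, uses four lemmas and three inductions on the sets of hypotheses. It treats the lower bound for all reliable methods and the penalty for violating the razor in separate arguments. One could instead try to derive the result from Kelly's efficiency theorems, or from Luo and Schulte's (2006) topological characterization of optimal learners. That would require computing their measures of complexity from strong VC order, and would then add the proof of the general theorem.

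I show that one observation about the next datum is enough. Once it is made, the upper bound is a count, and both lower bounds can be read off a single data sequence. No earlier result is assumed.

The adversary that produces this sequence is not new. Waiting for a learner to commit itself and then refuting it is a strategy familiar from Putnam (1965) and Gold (1967). Schulte applies it to Goodman's riddle, Kelly to counting effects, and Steel to the present theorem. Charging each failed prediction to a unit of dimension is familiar from Littlestone (1988). What I add is the reduction that turns the general theorem into such a counting argument.

## 2. Goodman's Riddle and Strong VC Order

The definitions in this section and the next are Steel's. Write 1 for a red ball and 0 for a blue one, and let Γ be the set of all infinite binary sequences. An inductive problem on Γ specifies a finite string *d*, the data so far, and a set of hypotheses that are mutually exclusive and jointly exhaustive. Only sequences beginning with *d* are at issue, and exactly one hypothesis is true of each. A hypothesis may be true of many sequences.

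An *extension of the data* is a finite string *e* beginning with *d*, possibly *d* itself. A *continuation* of *e* is an infinite sequence beginning with *e*. A hypothesis is *consistent* with *e* if it is true of some continuation of *e*, and a set of hypotheses is consistent with *e* if one of its members is. Whatever is not consistent with *e* is *refuted* by *e*.

The *VC dimension given e* of a set consistent with *e* is the greatest *m* such that the set is consistent with every result of appending *m* observations to *e*. Thus a set of dimension 0 rules out one of the two next observations, while a set of dimension 1 allows both. After a run of red balls, for instance, {all are red} has dimension 0, and the set of hypotheses that predict a single switch to blue has dimension 1.

Suppose the hypotheses are collected into sets $C_0, \ldots, C_k$, which may overlap, together with a remaining hypothesis N, which says that no member of any $C_i$ is true.

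> **Strong VC Order:** The problem is *strongly VC ordered by* $\{C_0, \ldots, C_k, \mathrm{N}\}$ when two conditions hold. First, each $C_i$ has VC dimension $i$ given *d*. Second, whenever $C_i$ is the first of these sets consistent with an extension *e*, the set $C_{i+m}$ has VC dimension $m$ given *e*, for $0 \le m \le k-i$.

The first consistent set is therefore the consistent set of lowest VC dimension, whether dimension is measured at *d* or at *e*.

## 3. Reliability and Efficiency in the Riddle

A *method* indicates hypotheses in response to each extension of the data. It is *logically reliable* if, on every continuation of *d*, from some stage onward it indicates the true hypothesis and no other. It *changes its mind* at each step at which it withdraws a hypothesis it had been indicating. Its *worst case from e* is the maximum number of further mind changes it makes on continuations of *e*, taken to be infinite if there is no bound. The method to be defended is this one.

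> **Ockham's razor:** Find the first $C_i$ that the data have not refuted, and conjecture its unrefuted member. If every $C_i$ has been refuted, conclude N.

That there is only one such member is part of what must be proved.

Consider first Steel's generalized Goodman's riddle, in which $C_i$ contains the hypotheses that specify exactly $i$ color switches and their dates. Here the razor conjectures that the color will never switch again, until switch number $k+1$ establishes N. So it changes its mind at most $k+1$ times and ends with the truth. To embarrass a reliable rival, switch the color exactly when the rival agrees with the razor. The rival cannot disagree forever, since both methods end with the truth. It is therefore led through $k+2$ successive answers of the razor, and any other answer with which it began costs it an additional retraction.

## 4. From Color Switches to Surprises

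To carry this reasoning over to an arbitrary strongly VC ordered problem, we need only something to play the part of a color switch. Let the *level* of *e* be the least $i$ such that $C_i$ is consistent with *e*, or $k+1$ if there is no such $i$. The lemma in the appendix shows that, below level $k+1$, one of the next observations preserves the level and the other raises it by exactly one. I call the first *expected* and the second a *surprise*. At level $k+1$ nothing counts as a surprise.

The following propositions hold for every problem on Γ that is strongly VC ordered by $\{C_0, \ldots, C_k, \mathrm{N}\}$.

**Proposition 1:** Ockham's razor is well defined and logically reliable, and it changes its mind exactly when a surprise occurs.

**Proposition 2:**

(a) The razor's worst case from an extension of level $i$ is $k+1-i$. In particular, its worst case from *d* is $k+1$.

(b) No logically reliable method has a smaller worst case than the razor, from *d* or from any other extension.

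(c) If a logically reliable method indicates at *e* any hypothesis other than the razor's, then its worst case from *e* exceeds the razor's by at least one.

Proposition 1 contains Steel's proposition 2, and proposition 2 contains his main theorem, proposition 3.[^1] His clause (c) concerns conjectures from outside the unrefuted set of lowest VC dimension, and every such conjecture differs from the razor's. The proofs are in the appendix. They use only the cases $m=0$ and $m=1$ of strong VC order, and they place no restriction on how specific an individual hypothesis must be.[^2]

## 5. Invariance

A problem may have several strong VC orderings, so one might worry that what counts as a surprise depends on which is chosen. It does not. By (a) and (b), the number $k+1-i$ is the least worst case that a reliable method can achieve from an extension of level $i$, and that description mentions no ordering. Surprises are exactly the observations that lower this number. They are thus *effects* in Kelly's sense, as Steel explains that notion.

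Steel's corollary, that all strong VC orderings of a problem yield the same conjectures, follows much as it does in his paper. The razors belonging to two orderings both achieve the least worst case from every extension, so by (c) they never disagree. These remarks concern a fixed binary coding of the data. I make no claim about his further conjecture on the choice among codings.

## 6. Conclusion

Steel's theorem rests on a fact about one observation at a time. A set of VC dimension 0 predicts the next datum, and a set of VC dimension 1 survives the failure of that prediction. Each failure therefore advances inquiry by exactly one set and costs the razor exactly one retraction. That is why ordering hypotheses by testability and ordering them by mind changes come to the same thing in these problems.

## Appendix

Fix a problem on Γ that is strongly VC ordered by $\{C_0, \ldots, C_k, \mathrm{N}\}$. The level of *d* is 0. Further data never lower the level, because a refuted set stays refuted.

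**Lemma:** If *e* has level $i \le k$, then one of the strings *e*0 and *e*1 has level $i$ and the other has level $i+1$.

*Proof:* Since $C_i$ is consistent with *e*, it is consistent with one of the two strings, and that string has level $i$. Since $C_i$ has VC dimension 0 given *e*, the other string refutes it and has a higher level. If $i<k$, that level is $i+1$ because $C_{i+1}$ has VC dimension 1 given *e* and so is consistent with both strings. If $i=k$, it is $i+1$ because no level is higher. •

*Proof of proposition 1:* Let *e* have level $i \le k$. By the lemma, *e* has exactly one continuation *x* with no further surprises. Any h in $C_i$ that is consistent with *e* is true of some continuation of *e*. That continuation never refutes $C_i$, so it has no further surprises, so it is *x*. Hence h is the one hypothesis true of *x*, and the razor is well defined.

An expected observation leaves *x*, and therefore the conjecture, unchanged. A surprise refutes $C_i$, and the conjecture with it. At level $k+1$ the razor keeps to N, which is true because every other hypothesis is refuted. Finally, any sequence has at most $k+1$ surprises, and once they are over the razor's answer is true. So the razor is reliable. •

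*Proof of proposition 2:* Let *e* have level $i$. By the lemma, the greatest number of surprises that can follow *e* is $k+1-i$. With proposition 1, this proves (a).

Let M be a logically reliable method. Say that M *agrees* at a stage if it indicates the razor's hypothesis and no other. Starting at *e*, generate a sequence by the following rule:

> Below level $k+1$, present a surprise if M agrees and the expected observation if it does not. At level $k+1$, present 1.

On this sequence both methods settle on the true hypothesis, so M agrees from some stage onward. Every agreement below level $k+1$ raises the level by one, and nothing else raises it. So the sequence reaches level $k+1$, and M agrees at each of the levels $i, \ldots, k+1$ in turn. By proposition 1, the razor's hypothesis along this sequence changes exactly when the level does. Thus M changes its mind at least $k+1-i$ times after its first agreement, which proves (b).

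That first agreement occurs at level $i$, while the razor still holds the hypothesis it held at *e*. If M indicated any other hypothesis at *e*, it must have withdrawn it by then. This is one more mind change, which proves (c). •

[^1]: I follow the numbering of the manuscript version of Steel's paper. He also remarks that $k$ replaces $k+1$ if background knowledge excludes N. The same proof covers this variant. By proposition 1, the sequences that remain possible are exactly those that never reach level $k+1$. So one counts surprises only up to level $k$, and has the adversary present only expected observations once that level is reached.

[^2]: Steel's reliability proof uses his lemma 2, according to which each hypothesis in $C_i$ fixes every observation after the $i$th. As stated, that can fail. Take $k=1$, let $C_0$ be {all are red}, and let $C_1$ contain the single hypothesis that the color switches exactly once, at an unspecified future date. This is a strong VC ordering, yet that hypothesis fixes no future observation. Proposition 1 shows that his conclusion holds all the same.
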